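# Causal Pareto-Improving Damping Control of Forced Oscillations in Swing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated actuators can reduce a forced oscillation at some nodes without increasing it at others when the forcing is known. This paper asks which actuator placements allow this when only the past of the forcing is known. The setting is a connected linear swing network with one source and with actuators at other nodes. A control law is called harmless if, for every forcing and at every time, no dynamic node has accumulated a larger squared angle deviation than it would without control. For all positive parameters, every harmless causal law, linear or not, is shown to leave unchanged all unactuated nodes outside a set determined by the graph. Converse constructions identify exactly the placements that exclude improvement by linear laws for all parameters, and those that exclude improvement by arbitrary laws for almost all parameters. On a radial network, a linear law can succeed if and only if two actuators are adjacent. On a complete reduced network, no linear law succeeds, and for almost all parameters a nonlinear law succeeds if and only if more than half of the nodes are actuated.

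## I. Introduction

A forced oscillation persists until its source is removed. Active-power injections can reduce it in the meantime, but a reduction at one node may be paid for at another. Wang *et al.* [1] proposed Pareto improvement as the test of such control. They proved that a single actuator away from the source fails the test at some frequency in every swing network. They also gave a three-node network in which two actuators pass it at every frequency, and they suggested further study of multi-actuator placement.

In [1], the control phasors are selected for a prescribed sinusoid. An installed controller does not know which waveform will occur or how it will continue. This leads to the question studied here: *where must the actuators be placed so that one causal law sometimes helps and never harms any node?*

The closest earlier results concern tradeoffs across frequency, beginning with Bode's integral [2]. Hong and Bernstein [3] related the amplification of a performance signal to sensor and actuator colocation, and identified arrangements that avoid it. Freudenberg *et al.* [4] derived constraints for general control configurations. Xie and Bernstein [5] studied amplification away from the performance sensor. Feng [6] applied Bode's integral to storage that isolates data-center oscillations. These works treat linear time-invariant (LTI) controllers and selected outputs. On the network side, Lebon *et al.* [7] placed actuators to decouple target nodes from a disturbance, without bounding the other nodes by their baseline responses. For a single quadratic regret criterion, Sabag *et al.* [8] showed that nonlinear causal laws have no advantage over linear ones. With a separate constraint at every node, the two classes turn out to differ.

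All results below concern the dynamic nodes of the linear model in [1], under the criterion in Definition 1. The contributions are the following.

1. A necessary condition is proved for every causal law and all positive parameters. Outside a *shielded set* determined by the graph, a harmless law cannot affect any unactuated node. A harmless linear law cannot affect any node there.
2. When no two actuators are adjacent, the weighted attenuation achieved by an LTI law is at most a network-dependent constant times the largest relative amplification it causes.
3. Three constructions turn these limits into exact classifications of placements (Theorem 3). In particular, the adjacency of the two actuators in the example of [1] is necessary for linear laws on every radial network.

Section II states the model and criterion. Sections III and IV prove the two limits, and Section V gives the constructions and classification. Section VI examines specific networks. Sections VII and VIII contain the discussion and conclusion.

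## II. Model and Causal Pareto Improvement Criterion

### A. Grid Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected reduced network with $n\ge2$ dynamic nodes. Its *parameters* are the inertias $m_i>0$, damping coefficients $d_i>0$, and edge weights $w_{ik}>0$. Write $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$, and let $L$ be the weighted Laplacian. "Almost all parameters" refers to Lebesgue measure. The network is *radial* if $\mathcal G$ is a tree.

The source is at node $s$. The actuators form a nonempty set $\mathcal C\subseteq\mathcal V\setminus\{s\}$, and the nodes of $\mathcal F=\mathcal V\setminus\mathcal C$ are *unactuated*. Starting from rest, the angles satisfy

$$M\ddot\theta+D\dot\theta+L\theta=e_sq+u,\qquad u_v=0\quad(v\in\mathcal F).\tag{1}$$

Let $y$ be the baseline response, obtained with $u=0$. The change caused by control, $x=\theta-y$, satisfies

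$$M\ddot x+D\dot x+Lx=u.\tag{2}$$

The *level* $\ell_i$ of node $i$ is its graph distance from $s$. A neighbor $k$ of $i$ is *upstream* if $\ell_k=\ell_i-1$ and *downstream* if $\ell_k=\ell_i+1$. Define

$$Q(p)=Mp^2+Dp+L,\qquad a(p)=Q(p)^{-1}e_s .$$

The network is *minimum phase* if no $a_i$ has a zero in $\operatorname{Re}p>0$.

**Lemma 1 (Baseline response).**

1. In $\operatorname{Re}p\ge0$, the only pole of $a$ is a simple pole at $0$.
2. For real $p>0$, $a_i(p)>0$. As $|p|\to\infty$, $a_i(p)\sim\kappa_ip^{-2\ell_i-2}$ with $\kappa_i>0$. Hence the baseline response $g_i$ to a unit step satisfies
$$g_i(t)\sim\kappa_i\,t^{2\ell_i+2}/(2\ell_i+2)!\qquad(t\downarrow0).\tag{3}$$
3. All radial networks and all three-node networks are minimum phase.

The proof is in Appendix A.

### B. Pareto Improvement Under Unknown Forcing

A *causal law* assigns a locally integrable input $u$ to every real, locally square-integrable forcing $q$. Forcings that agree on $[0,T]$ must receive inputs that agree on $[0,T]$. The law may be nonlinear, time-varying, or adaptive. It may use the exact model and the entire past of $q$, so feedback from any network measurements is included.

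A law is *linear* if the map $q\mapsto u$ is linear. It is *LTI* if $\hat u=K(p)\hat q$ for a real-rational, proper, stable $K$, where hats denote Laplace transforms. For an LTI law, put

$$Y=Q^{-1}(e_s+K),\qquad \rho_i=Y_i/a_i .$$

**Definition 1 (Causal Pareto improvement).** For $\varepsilon\ge0$, a causal law is *$\varepsilon$-harmless* if

$$\int_0^T\theta_i^2\,dt\le(1+\varepsilon)^2\int_0^Ty_i^2\,dt\quad\text{for all }i\in\mathcal V,\ T>0,\text{ and }q.\tag{4}$$

It is *harmless* if (4) holds with $\varepsilon=0$. A harmless law is *Pareto-improving* if the inequality is strict for some $i$, $T$, and $q$.

The next lemma relates this definition to the amplitude criterion of [1].

**Lemma 2 (Equivalent criteria).**

1. An LTI law is $\varepsilon$-harmless if and only if $|\rho_i(p)|\le1+\varepsilon$ for all $i$ and all $\operatorname{Re}p>0$. A harmless LTI law is Pareto-improving if $|\rho_i(p)|<1$ for some such $i$ and $p$.
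2. On a minimum-phase network, an LTI law is $\varepsilon$-harmless if and only if $|Y_i(\mathrm j\omega)|\le(1+\varepsilon)|a_i(\mathrm j\omega)|$ for all $i$ and all $\omega>0$.
3. On a minimum-phase network, any causal law that satisfies (4) for $T=\infty$ satisfies it for every $T$.

This is also proved in Appendix A. On a radial network, an LTI law is therefore harmless exactly when it increases no steady-state amplitude at any frequency.

### C. Actuator Placements

A *placement* is a triple $(\mathcal G,s,\mathcal C)$. The following notions do not depend on the parameters.

**Definition 2 (Shielded set).** A set $\mathcal S\subseteq\mathcal V$ is *shielded* if every unactuated node $v$ satisfies both conditions below.

- (S1) If $v$ has a neighbor in $\mathcal S$, then $v\in\mathcal S$.
- (S2) If $v\in\mathcal S$, then $v$ has an upstream neighbor in $\mathcal S$.

Condition (S1) is the controlled invariance of node sets used in [7]. Condition (S2) is the additional requirement imposed by causality. It excludes $s$ from every shielded set.

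A union of shielded sets is shielded, so there is a largest one, denoted $\mathcal S^*$. To compute it, start from $\mathcal V$ and repeatedly delete any unactuated node with no remaining upstream neighbor, and any neighbor of a deleted unactuated node.

**Definition 3 (Cuts and matchings).** A placement has an *actuator cut* if deleting all edges that join two actuators disconnects $\mathcal G$. It is *matched* if the actuators can be assigned pairwise distinct unactuated neighbors.

**Lemma 3.** The set $\mathcal S^*$ is empty if no two actuators are adjacent. It is also empty if $s$ is adjacent to every other node.

*Proof.* Suppose $\mathcal S^*\ne\emptyset$, and take a member $i$ of least level. By (S2), $i$ is an actuator. Its upstream neighbors lie outside $\mathcal S^*$, so by (S1) they are actuators too. Thus two actuators are adjacent, and $i$ is not adjacent to $s$. ∎

## III. Necessary Conditions for Arbitrary Causal Laws

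For a given law, call node $i$ *frozen* if $x_i\equiv0$ for every forcing.

**Theorem 1 (Universal causal limitation).** Fix any placement and any positive parameters. Under a harmless causal law, every node of $\mathcal F\setminus\mathcal S^*$ is frozen. If the law is linear, every node of $\mathcal V\setminus\mathcal S^*$ is frozen.

The proof fixes the past of the forcing and continues it with a large step. Separating past from future disturbances is a standard device for bounding nonlinear laws; see, for example, [8]. Here the step drives all baseline angles in one direction, so the control can only push against that direction. The network equations then propagate this sign restriction.

### A. Step Tests Used in the Proof

Let $\varphi_v$ be the impulse response of $1/Q_{vv}(p)$, so that $\varphi_v(0)=0$ and $\dot\varphi_v(0)=1/m_v$. By (3) and analyticity, there is $t_1>0$ such that every $g_i$ is strictly increasing and every $\dot\varphi_v$ is positive on $[0,t_1]$.

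Fix a harmless law. A *test* consists of a forcing $q$, a time $t_0\ge0$, and a sign $\sigma=\pm1$. For $A>0$, replace $q$ after $t_0$ by the constant $\sigma A$. For the resulting response, define

$$x^A(t)=\sigma x(t_0+t),\qquad X^A(t)=\int_0^tx^A(r)\,dr,\qquad0\le t\le t_1 .$$

By causality, nothing up to time $t_0$ depends on $A$. In particular, $x^A(0)$ and $\dot x^A(0)$ do not.

The baseline has the form $\sigma y_i(t_0+t)=\bar y_i(t)+Ag_i(t)$, where $\bar y_i$ is continuous and independent of $A$. We have $\theta_i^2-y_i^2=x_i^2+2x_iy_i$, and $z^2+2z\bar y_i\ge\frac12z^2-2\bar y_i^2$ for real $z$. Harmlessness therefore gives a constant $B\ge0$, independent of $A$, such that

$$\int_0^T\Big[\tfrac12(x_i^A)^2+2Ag_ix_i^A\Big]dt\le B\qquad(i\in\mathcal V,\ 0\le T\le t_1).\tag{5}$$

For $v\in\mathcal F$, solving row $v$ of (2) and integrating by parts gives

$$x_v^A(t)=\bar x_v(t)+\int_0^t\dot\varphi_v(t-r)\sum_{k\ne v}w_{vk}X_k^A(r)\,dr.\tag{6}$$

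Here $w_{vk}=0$ for nonadjacent nodes. The function $\bar x_v$ is smooth and independent of $A$, with $\bar x_v(0)=\sigma x_v(t_0)$.

**Lemma 4 (One-sided response).** In every test and at every node,

$$\limsup_{A\to\infty}\ \max_{0\le T\le t_1}X_i^A(T)\le0 .$$

*Proof.* Fix $R>0$. For large $A$, define $\tau\in(0,t_1)$ by $Ag_i(\tau)=R$. Then $\tau\to0$ as $A\to\infty$. Let $\lambda=1$ on $[0,\tau]$ and $\lambda=R/(Ag_i)$ on $(\tau,t_1]$, and let $h$ be the integrand in (5).

The weight $\lambda$ is positive and nonincreasing. By the second mean value theorem, some $T'\le T$ satisfies

$$\int_0^T\lambda h\,dt=\int_0^{T'}h\,dt\le B .$$

For $t>\tau$, we have $\lambda h\ge2Rx_i^A$. For $t\le\tau$, completing the square gives

$$\lambda h=h\ge2Rx_i^A-2(R-Ag_i)^2\ge2Rx_i^A-2R^2 .$$

Consequently $X_i^A(T)\le B/(2R)+R\tau$ for all $T\le t_1$. Let $A\to\infty$ and then $R\to\infty$. ∎

### B. Proof of Theorem 1

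Call node $i$ *quiet* if, in every test, $X_i^A\to0$ uniformly on $[0,t_1]$ as $A\to\infty$. Every frozen node is quiet.

*Step 1: The neighbors of a frozen unactuated node $v$ are quiet.* Row $v$ of (2) gives $\sum_{k\ne v}w_{vk}X_k^A=0$. By Lemma 4, each term is uniformly at most $o(1)$. Since the terms sum to zero, each is also uniformly at least $-o(1)$.

*Step 2: A quiet unactuated node $v$ is frozen.* Suppose $x_v(t_0)\ne0$ for some $q$ and $t_0$. Choose $\sigma$ so that $\bar x_v(0)<0$. Since $\dot\varphi_v>0$, Lemma 4 and (6) give $x_v^A\le\bar x_v+o(1)$ uniformly. For a small fixed $T>0$, it follows that

$$\limsup_{A\to\infty}X_v^A(T)\le\int_0^T\bar x_v\,dt<0 .$$

Thus $v$ is not quiet.

*Step 3: An unactuated node $v$ whose upstream neighbors are all quiet is frozen.* Suppose $x_v(t_0)\ne0$, and now choose $\sigma$ so that $\bar x_v(0)>0$. Let $\tau\downarrow0$ and set $A=\tau^{-3/2}/g_v(\tau)$, which tends to infinity.

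If a neighbor $k$ is not upstream, then $\ell_k\ge\ell_v$. By (3), $Ag_k=O(\tau^{-3/2})$ on $[0,\tau]$. Inequality (5) at node $k$ gives

$$\tfrac14\int_0^\tau(x_k^A)^2dt\le B+4\int_0^\tau(Ag_k)^2dt=O(\tau^{-2}).$$

By the Cauchy–Schwarz inequality, $X_k^A=O(\tau^{-1/2})$ on $[0,\tau]$. For upstream neighbors, $X_k^A=o(1)$ by assumption. Equation (6) then shows that $x_v^A=\bar x_v(0)+O(\tau^{1/2})$ on $[0,\tau]$. Using (3) again,

$$2A\int_0^\tau g_vx_v^A\,dt\sim\frac{2\bar x_v(0)}{2\ell_v+3}\,\tau^{-1/2}\longrightarrow\infty .$$

This contradicts (5) at node $v$.

*Step 4: Conclusion.* Let $\mathcal S$ be the set of nodes that are not quiet. Steps 1 and 2 show that $\mathcal S$ satisfies (S1), and Step 3 shows that it satisfies (S2). Hence $\mathcal S\subseteq\mathcal S^*$. Every node outside $\mathcal S^*$ is therefore quiet, and the unactuated ones are frozen by Step 2.

If the law is linear, $X_i^A(t)$ is an affine function of $A$. At a quiet node it tends to zero, so it vanishes identically. Its derivative at $t=0$ is $\sigma x_i(t_0)$. Since $q$ and $t_0$ are arbitrary, every quiet node is frozen. ∎

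**Corollary 1 (A rank condition).** Suppose that $\mathcal S^*=\emptyset$ and that the block $L_{\mathcal F\mathcal C}$ has full column rank. Then the only harmless causal law is $u=0$. This applies to every network with a single actuator.

*Proof.* Theorem 1 gives $x_{\mathcal F}=0$. The unactuated rows of (2) reduce to $L_{\mathcal F\mathcal C}x_{\mathcal C}=0$, so $x=0$ and $u=0$. For a single actuator, Lemma 3 applies and $L_{\mathcal F\mathcal C}$ is a nonzero column. ∎

## IV. An Unavoidable Tradeoff for Nonadjacent Actuators

Theorem 1 allows no amplification. A small tolerance might be expected to remove the obstruction, because Bode's integral permits amplification to be spread thinly over a wide band. The constraints at neighboring nodes prevent this.

**Theorem 2 (Attenuation is bounded by amplification).** Fix a network in which no two actuators are adjacent. There is a constant $\Gamma$, depending only on the placement and parameters, such that every $\varepsilon$-harmless LTI law satisfies

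$$\int_0^\infty\frac{\max\{0,\,1-|\rho_i(\mathrm j\omega)|\}}{1+\omega^2}\,d\omega\le\Gamma\varepsilon\qquad(i\in\mathcal V).\tag{7}$$

The only harmless LTI law is $K=0$. For any placement without an actuator cut, both conclusions hold on a nonempty open set of parameters.

*Proof.* Put $f_i=1+\varepsilon-\rho_i$. By Lemma 2, $f_i$ is bounded and analytic in $\operatorname{Re}p>0$, with nonnegative real part. For real $p>0$, the Poisson formula gives

$$f_i(p)=\frac2\pi\int_0^\infty\operatorname{Re}f_i(\mathrm j\omega)\,\frac{p\,d\omega}{p^2+\omega^2}.\tag{8}$$

The left side of (7) is thus at most $\frac\pi2f_i(1)$. Comparing the kernels in (8) gives Harnack's inequality: for $P>1$,

$$0\le f_i(1)/P\le f_i(P)\le Pf_i(1).\tag{9}$$

Since $a_if_i=(1+\varepsilon)a_i-Y_i$, the unactuated rows of $Q$ give

$$f_v-\sum_{k\ne v}\beta_{vk}f_k=\frac{\varepsilon\,\delta_{vs}}{Q_{ss}a_s},\qquad\beta_{vk}=\frac{w_{vk}a_k}{Q_{vv}a_v}\qquad(v\in\mathcal F),\tag{10}$$

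where $\delta_{vs}$ is the Kronecker delta. By Lemma 1, $\beta_{vk}(p)>0$ on every edge for $p>0$. Moreover, $\beta_{vk}(P)=O(P^{-2})$ if $\ell_k=\ell_v$, and $\beta_{vk}(P)=O(P^{-4})$ if $k$ is downstream.

Regard $(f(1),f(P))$ as a vector in $\mathbb R^{2n}$. Let $\mathcal K$ be the closed cone defined by (9). Let $\mathcal T$ be the linear map formed by the left sides of (10) at $p=1$ and $p=P$. We claim that, for sufficiently large $P$,

$$\mathcal K\cap\ker\mathcal T=\{0\}.\tag{11}$$

Suppose a nonzero vector lies in this intersection. By (9), its two entries at any node vanish together. Consider the least level on which it is nonzero. An actuator on this level has an unactuated upstream neighbor with zero entries. The equation of that neighbor forces the entries of the actuator to vanish. Thus a node $v$ maximizing $f_v(P)$ on this level is unactuated, and $f_v(P)>0$.

For each downstream neighbor $k$, (9) and the equation of $v$ at $p=1$ give

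$$f_k(P)\le Pf_k(1)\le\frac{Pf_v(1)}{\beta_{vk}(1)}\le\frac{P^2f_v(P)}{\beta_{vk}(1)} .$$

The equation of $v$ at $p=P$ now yields $f_v(P)\le O(P^{-2})f_v(P)$, with a constant that depends only on the network. This is impossible for large $P$, proving (11).

Fix such a $P$. By compactness, $\|\mathcal Tz\|$ has a positive minimum over the unit vectors $z\in\mathcal K$. The right sides of (10) are fixed multiples of $\varepsilon$, so $f_i(1)$ is at most a constant times $\varepsilon$. This proves (7). If $\varepsilon=0$, then $\rho_i(1)=1$. The maximum modulus principle gives $\rho_i\equiv1$ for all $i$, and hence $K=0$.

Finally, suppose only that there is no actuator cut. Set the weights of all edges between actuators to zero. The resulting network is connected and has nonadjacent actuators, so (11) holds for some $P$. The coefficients of $\mathcal T$ are continuous in all parameters at this point, and the positive minimum above persists under small perturbations. Hence (11) holds on an open set where these weights are small and positive. The preceding paragraph applies on that set. ∎

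## V. Multi-Actuator Constructions and the Classification

Each construction specifies $x$ so that the unactuated rows of (2) vanish. The actuated rows then define $u$.

### A. Linear Laws

The first construction extends the three-node example of [1]. A washout factor makes the law stable.

**Proposition 1.** If the placement has an actuator cut, a Pareto-improving LTI law exists for all parameters.

*Proof.* Let $\mathcal S$ be the set separated from $s$ when the edges between actuators are deleted. Set $z_i=a_i$ on $\mathcal S$ and $z_i=0$ elsewhere, and take

$$K=-\frac{p}{p+1}\,Qz .$$

An unactuated node lies on the same side of the cut as all its neighbors. Since $Qa=e_s$ and $s\notin\mathcal S$, we obtain $K_{\mathcal F}=0$. Lemma 1 shows that $K$ is proper and stable. Finally, $\rho_i=1/(p+1)$ on $\mathcal S$ and $\rho_i=1$ elsewhere, so Lemma 2 applies. ∎

**Proposition 2.** If $\mathcal S^*\ne\emptyset$, a Pareto-improving LTI law exists on a nonempty open set of parameters. It satisfies $|\rho_i(\mathrm j\omega)|<1$ for every $i\in\mathcal S^*$ and every $\omega>0$.

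Appendix B gives the construction. Thus $\mathcal S^*$ in Theorem 1 cannot be replaced by a smaller set that depends only on the placement.

### B. A Nonlinear Law

A nonlinear law can wait until the actuated nodes swing in suitable opposing directions. It can then move those nodes so that their effects cancel at every unactuated neighbor.

**Proposition 3.** Suppose that $L_{\mathcal F\mathcal C}\xi=0$ for some nonzero $\xi\in\mathbb R^{\mathcal C}$, and that the functions $a_c$, $c\in\mathcal C$, are linearly independent over $\mathbb R$. Then a nonlinear Pareto-improving law exists. It satisfies $|\theta_i(t)|\le|y_i(t)|$ for all $i$, $t$, and $q$.

*Proof.* Extend $\xi$ by zero on $\mathcal F$. Let $\chi(r)=e^{-1/r}$ for $r>0$ and $\chi(r)=0$ otherwise. This function is smooth, and $\chi(r)\le\min\{1,r\}$ for $r>0$. Define

$$\psi(t)=\prod_{c:\,\xi_c\ne0}\chi\!\left(-\frac{y_c(t)}{\xi_c}\right),\qquad u=M\xi\ddot\psi+D\xi\dot\psi+L\xi\psi .\tag{12}$$

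Because $s\notin\mathcal C$, each $\ddot y_c$ is a linear function of $(y,\dot y)$. Hence $u$ is a continuous function of the current baseline state, and the law is causal. It has $u_{\mathcal F}=0$. Since $\psi(0)=\dot\psi(0)=0$, it produces $x=\xi\psi$.

Whenever $\psi>0$ and $\xi_c\ne0$, the change $x_c$ has the sign opposite to $y_c$, and $|x_c|\le|y_c|$. Thus $|\theta_c|<|y_c|$. In all other cases the angle equals its baseline value.

It remains to find a forcing for which $\psi$ is somewhere positive. The linear map $q\mapsto y_{\mathcal C}(1)$ is onto. Otherwise, a nontrivial combination of the impulse responses would vanish on $[0,1]$, and then everywhere by analyticity, contrary to independence. Choosing $y_{\mathcal C}(1)=-\xi$ gives $\psi(1)>0$. ∎

Appendix C shows that, for every placement, the independence assumption holds on an open set containing almost all parameters.

### C. Classification of Placements

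**Theorem 3 (Exact placement conditions).** For every placement, the following statements hold.

1. Pareto improvement by linear causal laws is impossible for all parameters if and only if $\mathcal S^*=\emptyset$.
2. Pareto improvement by arbitrary causal laws is impossible for almost all parameters if and only if $\mathcal S^*=\emptyset$ and the placement is matched.
3. Pareto improvement by an LTI law is possible for all parameters if and only if the placement has an actuator cut.

In each case, when the graph condition fails, the stated impossibility or possibility fails on a nonempty open set of parameters.

*Proof.* Part 1 follows from Theorem 1 and Proposition 2. Part 3 follows from Proposition 1 and Theorem 2.

For part 2, the nonzero entries of $L_{\mathcal F\mathcal C}$ are, up to sign, distinct edge weights. The terms of its $|\mathcal C|\times|\mathcal C|$ minors correspond to matchings of $\mathcal C$ into $\mathcal F$, and different matchings give different monomials. The block therefore has full column rank for almost all weights if the placement is matched, and for no weights otherwise.

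If both graph conditions hold, apply Corollary 1. If $\mathcal S^*\ne\emptyset$, apply Proposition 2. If the placement is not matched, apply Proposition 3 and Appendix C. ∎

**Corollary 2 (Radial networks).** On a radial network with any positive parameters, a linear Pareto-improving law exists if and only if two actuators are adjacent. If no two are adjacent and the placement is matched, the only harmless causal law is $u=0$, again for all parameters. If the placement is not matched, a nonlinear Pareto-improving law exists for almost all parameters.

*Proof.* Deleting any edge disconnects a tree, so the first statement follows from Proposition 1, Lemma 3, and Theorem 1. A forest has at most one perfect matching. For a matched placement, some $|\mathcal C|\times|\mathcal C|$ minor of $L_{\mathcal F\mathcal C}$ is therefore a single nonzero monomial, and Corollary 1 applies. The last statement follows from Proposition 3 and Appendix C. ∎

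Kron reduction gives a complete graph when the eliminated buses form a connected network adjacent to every dynamic node [9].

**Corollary 3 (Complete reduced networks).** If $\mathcal G$ is complete, the only harmless linear law is $u=0$, for all parameters and any number of actuators. For almost all parameters, a nonlinear Pareto-improving law exists if and only if $|\mathcal C|>n/2$.

*Proof.* Lemma 3 gives $\mathcal S^*=\emptyset$, so the first statement follows from Theorem 1. The placement is matched exactly when $|\mathcal C|\le n-|\mathcal C|$. Apply Theorem 3 in that case, and Proposition 3 with Appendix C otherwise. ∎

## VI. Case Studies

The following cases are analytical and use model (1).

### A. The 6-Bus Benchmark

The benchmark in [1] reduces to a triangle, with the source at node 1 and actuators at nodes 2 and 3. Coordinated phasors reduce all its amplitudes at 7.27 rad/s. By Lemma 1, the triangle is minimum phase. Lemma 2 and Corollary 3 therefore show that every LTI law producing those phasors amplifies some dynamic node at another frequency.

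The nonlinear law (12), with $\xi=(w_{13},-w_{12})$, is harmless at the three dynamic nodes. It acts whenever $y_2<0<y_3$.

### B. A Parameter-Dependent Placement

Consider the ring $s,c_1,c_2,v,c_3,v'$, in that order, with actuators $c_1,c_2,c_3$. The set $\{c_2,v\}$ is shielded, but there is no actuator cut. LTI Pareto improvement is thus feasible on one nonempty open set of parameters and infeasible on another.

### C. A Network That Is Not Minimum Phase

The minimum-phase assumption in part 2 of Lemma 2 cannot be dropped. Take the ring $s,1,2,3$ and attach actuated leaves $c$ and $c'$ to node 3. Let all parameters equal one, except that $w_{s3}=1/37$ and $m_{c'}=d_{c'}=3$.

Write $b=p^2+p$. By (13) in Appendix A, the numerator of $a_3$ contains the factor $(b+2)^2+36$, which vanishes at $p=1\pm2\mathrm j$. These are the right-half-plane roots of $\Pi=p^4+6p^2+25$. For $\eta>0$, the choice

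$$\hat x_c=-\hat x_{c'}=-\frac{\eta\,p\,a_3}{(2b+1)\Pi}\,\hat q,\qquad x_{\mathcal F}=0,$$

therefore defines a proper, stable law.

For $i\in\{c,c'\}$, we have $a_i=a_3/Q_{ii}$, where $Q_{cc}=b+1$ and $Q_{c'c'}=3b+1$. At $p=\mathrm j\omega$, the value of $\Pi$ is positive, and direct calculation gives

$$1-|\rho_i|^2=\frac{\eta\,\omega^2}{|2b+1|^2\,\Pi}\left(2-\frac{\eta\,|Q_{ii}|^2}{\Pi}\right).$$

Since $|Q_{ii}|^2/\Pi$ is bounded, this is positive for all $\omega>0$ when $\eta$ is small. Thus the law increases no steady-state amplitude. However, the actuators are not adjacent, so Theorem 1 shows that it is not harmless.

## VII. Discussion

### A. Implications for Power Systems

Within this model, adding actuators does not by itself make harmless linear control possible. On a radial network with nonadjacent actuators, every nonzero LTI law amplifies some node at some frequency. Theorem 2 also bounds this amplification from below in terms of the attenuation achieved. An actuator cut avoids the tradeoff because the devices at both ends of each cut edge can hide the change from the source side.

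Actuator requirements also depend on the class of control laws. On a complete reduced network with generic parameters, a nonlinear law succeeds with a majority of the nodes actuated. Linear laws fail there even with $n-1$ actuators.

### B. Limitations and Future Work

The criterion is imposed at dynamic nodes. The impossibility results remain valid if eliminated buses are also constrained, but the constructions are not shown to protect those buses. The constructions also assume an exact model and access to the past forcing.

For nonlinear laws, Theorem 1 uses zero tolerance and forcings of unrestricted size. It does not exclude laws that exploit a known bound on the forcing or accept a small amplification.

Two classifications are not obtained here. One is the analogue of part 3 of Theorem 3 for nonlinear laws. The other concerns steady-state amplitudes alone on networks that are not minimum phase, where Section VI-C shows that the answer differs.

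## VIII. Conclusion

This paper studied when a causal law can reduce forced responses in a linear swing network without ever harming a dynamic node. Linear laws can succeed for some parameters exactly when there is a nonempty shielded set. LTI laws succeed for all parameters exactly when there is an actuator cut. Without a nonempty shielded set, and for almost all parameters, nonlinear laws succeed exactly when the actuators cannot be matched to distinct unactuated neighbors.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Baseline Response

If a principal submatrix of $Q(p)$ is singular, extend a null vector by zeros to a vector $z$. Then

$$(z^*Mz)p^2+(z^*Dz)p+z^*Lz=0 .$$

The first two coefficients are positive and the third is nonnegative, so $p=0$ or $\operatorname{Re}p<0$. The derivative of $\det Q$ at zero is the sum over $i$ of $d_i$ times the $i$th diagonal cofactor of $L$. These cofactors are positive by connectedness. This proves part 1.

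For part 2, we use the expansion in [1, Appendix A]. Write $Q=Z-W$, where $Z$ is the diagonal part, so that

$$Q^{-1}=\sum_{k\ge0}(Z^{-1}W)^kZ^{-1}.$$

The series converges for large $|p|$, and also for all real $p>0$ by strict diagonal dominance. For $p>0$, every walk from $s$ to $i$ makes a positive contribution to $a_i$. At infinity, the leading terms come from shortest paths. Each has order $p^{-2\ell_i-2}$ and a positive coefficient. The expansion of $a_i(p)/p$ at infinity gives the Taylor series of $g_i$, and hence (3).

For part 3, the cofactor expansion along simple paths $\mathcal P$ from $s$ to $i$ reads

$$a_i\det Q=\sum_{\mathcal P}\Big(\prod_{e\in\mathcal P}w_e\Big)\det Q_{\mathcal V\setminus\mathcal P,\,\mathcal V\setminus\mathcal P},\tag{13}$$

where an empty determinant equals one. If $i=s$ or the network is radial, there is only one term, and it has no zero in $\operatorname{Re}p>0$. For a triangle with nodes $s,i,k$, the sum is $w_{si}Q_{kk}+w_{sk}w_{ki}$. This quadratic has positive coefficients, so it has no such zero either. ∎

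### B. Equivalent Criteria

Fix $p$ with $\operatorname{Re}p>0$. The controlled and baseline responses to $e^{pt}$ are $Y_i(p)e^{pt}$ and $a_i(p)e^{pt}$, up to bounded terms. Add (4) for the real and imaginary parts of this forcing and let $T\to\infty$. This gives $|Y_i(p)|\le(1+\varepsilon)|a_i(p)|$, so any singularity of $\rho_i$ in the half-plane is removable.

Conversely, under this bound $\rho_i$ is a stable causal filter with gain at most $1+\varepsilon$, and it maps $y_i$ to $\theta_i$. Truncating $y_i$ at $T$ and applying Parseval's identity gives (4). If $|\rho_i(p)|<1$, move $p$ slightly so that $a_i(p)\ne0$. One of the two exponential forcings then gives a strict inequality for large $T$. This proves part 1.

In part 2, necessity follows from part 1 by continuity. For sufficiency, the amplitude bound excludes poles of $\rho_i$ on the imaginary axis and at infinity. The minimum-phase assumption excludes poles in $\operatorname{Re}p>0$. The maximum modulus principle then gives the condition in part 1.

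For part 3, fix $i$, $q$, and $T$. Modify $q$ after $T$ so that it has compact support and zero integral. Then $y_i\in L^2(0,\infty)$. The function $pa_i/(p+1)$ is rational, proper, and stable, and it has no zeros in $\operatorname{Re}p>0$. It is therefore outer. By Beurling's theorem [10], the corresponding causal filter has dense range in $L^2(T,\infty)$.

Adding a forcing supported after $T$ can thus make $\int_T^\infty y_i^2\,dt$ arbitrarily small. By causality, $\theta_i$ and $y_i$ are unchanged on $[0,T]$. The inequality on $[0,\infty)$ now implies the inequality on $[0,T]$. ∎

## Appendix B: Control Construction on a Shielded Set

Let $n_i$ be the number of upstream neighbors of $i\ne s$. For small $\eta>0$, take $m_i=d_i=\eta^{\ell_i}$ at every node. Give each edge from $i$ to an upstream neighbor the weight $\eta^{\ell_i}/n_i$, and each edge within level $\ell$ the weight $\eta^{\ell+1}$. Allow every parameter a relative error smaller than $\eta$. This defines an open set.

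Put $\Delta=p^2+p+1$ and substitute $z_k=\Delta^{-\ell_k}\zeta_k$. For $i\ne s$,

$$\eta^{-\ell_i}\Delta^{\ell_i-1}(Qz)_i=\zeta_i-\frac1{n_i}\sum_{k\text{ upstream of }i}\zeta_k+\sum_kE_{ik}(p)\zeta_k.\tag{14}$$

The functions $1/\Delta$, $p/\Delta$, and $p^2/\Delta$ are analytic and bounded on $\operatorname{Re}p\ge-1/4$. Hence the real-rational functions $E_{ik}$ are analytic and uniformly $O(\eta)$ there. Without these terms, (14) is unit triangular when the nodes are ordered by level. For small $\eta$, the two systems below therefore have unique solutions. These solutions are analytic and uniformly within $O(\eta)$ of the unperturbed ones on that half-plane.

First, prescribe $\zeta_s=1$ and set (14) to zero for all $i\ne s$. Call the solution $\alpha$. Then

$$\alpha_i=1+O(\eta),\qquad a_i=a_s\Delta^{-\ell_i}\alpha_i .$$

Second, prescribe $\zeta=1$ on $\mathcal S^*\cap\mathcal C$ and $\zeta=0$ outside $\mathcal S^*$, and set (14) to zero on $\mathcal S^*\cap\mathcal F$. Then $\zeta_i=\zeta_i^0+O(\eta)$ for constants $\zeta_i^0$. Condition (S2) and induction on the level give $0<\zeta_i^0\le1$ on $\mathcal S^*$. Condition (S1) gives $(Qz)_v=0$ for $v\in\mathcal F\setminus\mathcal S^*$ as well.

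Using this second solution, set

$$K=-\frac{p\,a_s}{p+1}\,Qz .$$

This law has $K_{\mathcal F}=0$, and it is proper and stable by Lemma 1. Outside $\mathcal S^*$, $\rho_i=1$. On $\mathcal S^*$,

$$\rho_i=\frac{1+p(1-r_i)}{1+p},\qquad r_i=\zeta_i/\alpha_i=\zeta_i^0+O(\eta).$$

Cauchy's estimate gives $r_i'=O(\eta)$ on the imaginary axis. Since $r_i(0)$ is real, $\operatorname{Im}r_i(\mathrm j\omega)=O(\eta\omega)$. For small $\eta$ and all $\omega>0$, it follows that

$$
\begin{aligned}
|1+\mathrm j\omega(1-r_i)|^2&=1+2\omega\operatorname{Im}r_i+\omega^2|1-r_i|^2\\
&\le1+\omega^2\big[(1-\zeta_i^0)^2+O(\eta)\big]<1+\omega^2 .
\end{aligned}
$$

Each $\rho_i$ is proper and stable. The maximum modulus principle and Lemma 2 complete the proof of Proposition 2. ∎

## Appendix C: Generic Independence of the Baseline Responses

Choose a spanning tree. Give its edges the weight $\eta$ and all other edges the weight zero, and choose pairwise distinct ratios $d_k/m_k$. Let $\mathcal P_i$ be the set of nodes on the tree path from $s$ to $i$. By (13), for $p>0$,

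$$\lim_{\eta\to0}\eta^{1-|\mathcal P_i|}a_i(p)=\prod_{k\in\mathcal P_i}\frac1{m_kp^2+d_kp}.$$

These $n$ limits are linearly independent. Indeed, in a nontrivial combination, take a node $i$ of greatest tree depth with a nonzero coefficient. Only its term has a pole at $-d_i/m_i$.

There are consequently points $p_1,\dots,p_n>0$ such that $\det[a_i(p_k)]\ne0$ for small $\eta$. This determinant is a rational function of the parameters of $\mathcal G$, and it is not identically zero. It is therefore nonzero on an open set containing almost all positive parameters. On that set, all the $a_i$ are linearly independent. ∎
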